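# Let the Cut Heal: Gradient Surgery Is Exponentially Faster with Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient surgery methods recombine the gradients of several losses in the hope of beating a weighted sum. We study when they can, for hierarchical problems in which each of $k$ nonconvex losses is minimized over the minimizers of the previous ones. The first loss is interpolated and is seen through mini-batches, and each level has quadratic growth.

Call a method *memoryless* if each step is a linear combination of the current gradients. With two losses, every memoryless method needs $\Omega(1/\epsilon)$ steps to come within $\epsilon$ of the solution, even if it chooses its coefficients with full knowledge of the problem. With $k$ losses and nonnegative auxiliary weights, it needs $\Omega(\epsilon^{-(2^{k-1}-1)})$ steps. A preset schedule of weighted sums matches both bounds up to logarithms.

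In contrast, projecting against a running average of past updates, as in the Bloop method of Hsieh et al. (2024), converges locally in $O(\log^k(1/\epsilon))$ steps once it is suitably scheduled. A refinement needs $O(\log(1/\epsilon)(\log\log(1/\epsilon))^{k-1})$ gradients, which is optimal up to the double logarithms.

## 1 Introduction

A large network can fit its training set in many ways, and secondary losses express which fit we prefer. Given losses $L_1,\dots,L_k$ in decreasing order of priority, the goal is to reach the set $M_k$ defined by

$$M_0=\mathbb R^p,\qquad M_j=\operatorname*{arg\,min}_{\theta\in M_{j-1}}L_j(\theta).\tag{1}$$

The case $k=2$, with a main and an auxiliary loss, is the *simple bilevel* problem.

**Mixing and surgery.** *Mixed training* descends a weighted sum of the losses. *Gradient surgery* instead computes the weights from the gradients, as in PCGrad (Yu et al., 2020) and the Dynamic Barrier method (Gong et al., 2021). Whether this helps is disputed: large empirical studies found no advantage over a well-tuned sum (Kurin et al., 2022; Xin et al., 2022).

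**The moving average.** Hsieh et al. (2024) proposed Bloop, which projects the auxiliary gradient orthogonally to an exponential moving average (EMA) of the main gradients. In their experiments, surgery without an EMA behaves like mixed training, while Bloop often does better. They also proposed an extension to deeper hierarchies. Their convergence theorem, however, controls only $\nabla L_1$.

This leaves two questions. Is there an obstruction common to *all* rules that keep no such average? And does an average provably remove it?

**Contributions.** We answer both questions positively, at every depth, in the interpolation regime.

- Section 2 introduces **Heal**, a scheduled and recursive form of Bloop's projection.
- Theorem 1 gives a lower bound for memoryless methods. It allows unbounded, adaptive, per-example coefficients, and it holds for every batch size and every sequence of batches.
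- Theorem 2 shows that scheduled mixed training attains this bound, and that memory improves on it exponentially.
- Theorem 3 drops all curvature assumptions on the last loss. Heal then finds $\epsilon$-KKT points with $\tilde O(\epsilon^{-2})$ gradients at a fixed batch size.

Section 4 compares these results with earlier work.

## 2 The Heal Algorithm

We write $L_1(\theta)=\mathbb E_\xi\,\ell(\theta;\xi)$, where $\xi$ is a mini-batch. One gradient evaluation returns either $\nabla\ell(\theta;\xi)$ for a fresh independent $\xi$, or $\nabla L_j(\theta)$ for some $j\ge2$.

### 2.1 Two losses and main intuition

This subsection is informal. Let $x\in M_1$ and $a=\nabla L_2(x)$, and let $P$ be the projector onto the tangent space of $M_1$ at $x$. We would like to move along $-Pa$. Gradients of the main loss at $x$ say nothing about $P$, because they all vanish.

We therefore take a tiny step to $x-\tau a$ and let SGD on the main loss repair the damage. To first order, SGD removes the normal part of the step and keeps the tangent part, so it ends near $x-\tau Pa$. Its step size $\eta$ and mini-batch gradients $g_1,\dots,g_n$ thus satisfy

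$$m:=-\frac\eta\tau\sum_{s=1}^n g_s\approx a-Pa .\tag{2}$$

Each $g_s$ may point far from $a-Pa$. Their average does not, because later steps correct the sampling errors of earlier ones. Its direction becomes accurate exponentially fast in $n$, down to a floor set by $\tau$.

We can now take a step of constant size along the damped Bloop projection

$$\pi_\tau(a;m)=a-\frac{\langle a,m\rangle}{\|m\|^2+\tau}\,m\approx Pa.\tag{3}$$

Up to scale, $m$ is an EMA with rate $1/s$ that is restarted in every round.

### 2.2 Extension to deeper hierarchies

The argument used only one property of SGD: to first order, it is the nearest-point projection onto $M_1$. The resulting two-level method has the same property for $M_2$, so the construction can be iterated.

With the constants $\mu,\Lambda$ of Assumption 1 below, set

$$\eta=\frac1{2\Lambda^3},\qquad n(h,\delta)=\Big\lceil\frac{8\log(1/\delta)}{\mu h}\Big\rceil .$$

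The routine $\mathrm{Heal}_1(\theta,\delta)$ performs $n(\eta,\delta)$ steps of SGD with step size $\eta$.

> **Algorithm 1.** $\mathrm{Heal}_j(\theta,\delta)$, for $j\ge2$
>
> Set $\tau=\delta^3$ and $\theta\leftarrow\mathrm{Heal}_{j-1}(\theta,\tau^2)$. Repeat $n(\eta,\delta)$ times:
>
> 1. $\theta'\leftarrow\theta-\tau\nabla L_j(\theta)$
> 2. $\theta\leftarrow\mathrm{Heal}_{j-1}(\theta',\tau^2)$ and $m\leftarrow(\theta-\theta')/\tau$
> 3. $\theta\leftarrow\theta-\eta\,\pi_\tau(\nabla L_j(\theta);m)$
> 4. $\theta\leftarrow\mathrm{Heal}_{j-1}(\theta,\tau^2)$
>
> Return $\theta$.

Heal stores one extra vector per level.

**A memoryless counterpart.** Define $\mathrm{Mix}_j$ by the same recursion, with lines 3 and 4 deleted, $\tau=\delta/\log^3(1/\delta)$, and $n(\tau,\delta)$ rounds. Each step of Mix is a gradient step on one loss. It is therefore mixed training with nonnegative weights scheduled in advance.

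## 3 Theoretical Analysis

The proofs are in Appendix A. Let $\Pi_j$ be the nearest-point map onto $M_j$, and let $d_j(\theta)=\operatorname{dist}(\theta,M_j)$.

**Assumption 1 (Regularity at $\theta^*\in M_k$).** There are constants $0<\mu\le1\le\Lambda$ and $r>0$ such that the following hold on the open ball $\mathcal B$ of radius $r$ around $\theta^*$, for every $j\le k$.

1. *Smoothness.* The set $M_j\cap\mathcal B$ is a smooth submanifold, and $\Pi_j(y+v)=y$ whenever $v$ is normal to it at $y$ and $y+v\in\mathcal B$. The maps $\Pi_j$, $L_j$ and $\ell(\cdot;\xi)$ are $C^3$, with derivatives of orders one to three bounded by $\Lambda$ in operator norm.
2. *Quadratic growth.* $L_j(\theta)-L_j(\theta^*)\ge\frac\mu2d_j(\theta)^2$ on $M_{j-1}\cap\mathcal B$.
3. *Interpolation.* Every point of $M_1$ minimizes every $\ell(\cdot;\xi)$.

For smooth functions, quadratic growth is locally equivalent to the error bound used by Hsieh et al., and it forces the minimizers to form a smooth manifold (Rebjock and Boumal, 2023). So for $C^\infty$ losses and a finite dataset, item 1 follows from item 2 after shrinking $r$.

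### 3.1 A barrier for memoryless surgery

Suppose that mini-batch $S_t$ consists of $b$ examples with losses $\ell_i$. A **memoryless run** is any sequence of the form

$$\theta_{t+1}=\theta_t-\sum_{i\in S_t}c_{i,t}\nabla\ell_i(\theta_t)-\sum_{j=2}^kw_{j,t}\nabla L_j(\theta_t),\qquad c_{i,t},w_{j,t}\in\mathbb R.\tag{4}$$

The coefficients may depend on the past, on future batches and on the solution itself. When used with plain gradient steps, every baseline in Table 1 of Hsieh et al. has this form, and so does Bloop without its EMA.

**Theorem 1 (Lower bound without memory).** *For all $k\ge2$ and $b\ge1$, there is a real-analytic problem with $2b$ examples, batch size $b$ and $M_k=\{0\}$ that has the following properties.*

*It satisfies Assumption 1 with constants depending only on $k$. Moreover, for every $\theta_0=(0,\dots,0,z_0)$ with $0<z_0\le1$, every memoryless run with all $w_{j,t}\ge0$ satisfies*

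$$\|\theta_T\|\ge c_k\min\Big\{z_0,\ T^{-1/(2^{k-1}-1)}\Big\}\qquad\text{for all }T\ge1,$$

*where $c_k>0$ depends only on $k$. For $k=2$, the problem can be chosen so that this holds without any sign condition.*

Mixed training, PCGrad and MGDA (Sener and Koltun, 2018) satisfy the sign condition. By appending zero losses, the sign-free bound of order $1/T$ extends to every depth. The constants do not depend on $b$, so choosing the batch size as a function of $\epsilon$ does not reduce the worst-case number of steps.

The proof uses a convex potential whose gradient is orthogonal to every main gradient. A straight step along a level set increases a convex function at second order. The auxiliary gradient disturbs the examples outside the batch, and no coefficient in (4) can prevent this, so an auxiliary step of size $w$ costs about $w^2$. Each further level then squares the required ratio of weights.

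### 3.2 Convergence with and without memory

**Theorem 2 (Upper bounds).** *Let Assumption 1 hold and let $\beta\in(0,1)$. There is $c>0$ such that, if $\|\theta_0-\theta^*\|\le c$ and $\epsilon\le c$, each of the following returns a point within $\epsilon$ of $M_k$ with probability at least $1-\beta$:*

- *(a) $\mathrm{Mix}_k(\theta_0,\epsilon)$, using $\tilde O\big(\epsilon^{-(2^{k-1}-1)}\big)$ gradients;*
- *(b) $\mathrm{Heal}_k(\theta_0,\epsilon)$, using $O\big(\log^k(1/\epsilon)\big)$ gradients;*
- *(c) the first-order method of Appendix A.4, using $O\big(\log(1/\epsilon)(\log\log(1/\epsilon))^{k-1}\big)$ gradients.*

*The constants depend only on $k,\mu,\Lambda,r,\beta$. In particular, they do not depend on the dimension or on the number of examples, which may be infinite.*

By part (a), Theorem 1 is tight up to logarithms. None of the methods it covers has a better worst-case exponent than scheduled mixed training.

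Parts (b) and (c) apply to the problem of Theorem 1 when $z_0$ is small. The separation therefore occurs on a single problem, from a single starting point.

Finally, $\Omega(\log(1/\epsilon))$ gradients are already necessary for one strongly convex quadratic in high dimension, among methods that stay in the span of their past gradients (Nesterov, 2004, Section 2.1.4). All our methods do so. Part (c) shows that each additional level costs at most a double logarithm.

### 3.3 KKT points for a general last loss

For $x\in M_{j-1}$, let $P_{j-1}(x)$ be the projector onto the tangent space of $M_{j-1}$, and set

$$G_j(x)=P_{j-1}(x)\nabla L_j(x).$$

**Theorem 3 (Stationary points).** *Suppose that the first $k-1$ levels satisfy Assumption 1 at every point of $M_{k-1}$, with common constants. Suppose that the first two derivatives of $L_k$ are bounded by $\Lambda$ within distance $r$ of $M_{k-1}$, and that $L_k(\theta_0)\le\inf_{M_{k-1}}L_k+\Delta$ for some $\Delta\ge1$.*

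*For every $\beta\in(0,1)$, there are constants $c,\gamma>0$ and $C'$ with the following property. Let $d_{k-1}(\theta_0)\le c$ and $\epsilon\le c$. Run the outer loop of $\mathrm{Heal}_k$ for $n=\lceil C'\epsilon^{-2}\rceil$ rounds, with $\tau=\epsilon^5$ and with step size $\gamma$ in line 3. With probability at least $1-\beta$, round $s$ starts within $\tau^2$ of a point $x_s\in M_{k-1}$, and*

$$\frac1n\sum_{s<n}\|G_k(x_s)\|^2\le\epsilon^2 .$$

*The run uses $O(\epsilon^{-2}\log^{k-1}(1/\epsilon))$ gradients. The constants depend only on $k,\mu,\Lambda,r,\beta,\Delta$.*

For $k=2$, we have $\|G_2(x)\|=\min_v\|\nabla L_2(x)-\nabla^2L_1(x)v\|$. This is the KKT residual in Proposition 1 of Hsieh et al.

## 4 Related Works

Table 1 summarizes Theorems 1 and 2.

| Methods | $k=2$ | $k=3$ | General $k$ |
|---|---|---|---|
| All memoryless | $\Omega(\epsilon^{-1})$ | $\Omega(\epsilon^{-3})$ | $\Omega(\epsilon^{-(2^{k-1}-1)})$ |
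| Scheduled mixed training | $\tilde O(\epsilon^{-1})$ | $\tilde O(\epsilon^{-3})$ | $\tilde O(\epsilon^{-(2^{k-1}-1)})$ |
| Heal | $O(N^2)$ | $O(N^3)$ | $O(N^k)$ |
| Refined Heal | $O(N\log N)$ | $O(N\log^2N)$ | $O(N\log^{k-1}N)$ |

*Table 1. Cost of reaching distance $\epsilon$, with $N=\log(1/\epsilon)$. For $k\ge3$, the first row assumes nonnegative auxiliary weights.*

**Nonconvex simple bilevel optimization.** Cao et al. (2025) proved discrete-time rates for the Dynamic Barrier method with exact gradients. Ahmadi et al. (2026) and Cortild et al. (2026) treat stochastic gradients, and both damp the denominator as we do in (3). Cortild et al. make the *squared* residuals at most $\epsilon$ using $O(\epsilon^{-7})$ main gradients. These results assume neither interpolation nor quadratic growth.

For general bilevel problems, Chen et al. (2024) obtain $\tilde O(\epsilon^{-2})$ under a Polyak–Łojasiewicz condition with exact gradients. Theorem 3 reaches that rate for problem (1) from mini-batches. With only bounded variance, Gu et al. (2026) prove an $\Omega(\epsilon^{-6})$ lower bound for problems with a strongly convex lower level.

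**Deeper hierarchies.** Cabot (2005) studied vanishing weights on several scales for convex hierarchies. For convex composite trilevel problems, Shafiei et al. obtain distance $O(T^{-1/6})$ under error bounds. For affine solution sets they obtain $O(T^{-1/2})$, which is sharp for their scheme with polynomial step sizes.

**Limits of multi-task methods.** Zhou et al. (2022) showed that several specific stochastic surgery rules can fail to converge, and Fernando et al. (2023) correct the bias by tracking gradients. Hu et al. (2023) show that weighted sums can miss Pareto optima. Sampaio (2025) proves lower bounds for oblivious methods in convex multi-objective optimization. We know of no earlier lower bound for problem (1) that covers all adaptive coefficients.

**Techniques.** Several of our ingredients are known.

- SGD converges linearly under interpolation (Ma et al., 2018).
- The limit map of gradient flow has the tangent projector as its derivative (Li et al., 2022).
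- Alternating short corrective steps with long steps is the idea of the ravine method; see Davis et al. (2024). Kelner et al. (2021) apply such an alternation recursively.
- Our potential is inspired by the growth of the norm under scale-invariant losses (Arora et al., 2019). Its repeated square roots resemble those in Sturm's (2000) error bound.
- The linear solver in Appendix A.4 is a form of cascaded iterative refinement (Kiełbasiński, 1981), indexed as in a Fenwick (1994) tree.

## Discussion

In our setting, choosing the coefficients cleverly does not improve the worst-case exponent, while keeping one average per level gives an exponential speed-up. This is a rigorous counterpart to the contrast that Hsieh et al. observed.

The upper bounds assume interpolation, exact auxiliary gradients and exact arithmetic. Theorem 2 is local, and its constants and inner precisions grow quickly with $k$. We have not tested Heal experimentally.

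Theorem 1 does not cover momentum, iterate averaging or Adam, and none of our theorems analyzes Bloop with constant hyperparameters. For $k\ge3$ and weights of arbitrary sign, the optimal memoryless exponent lies between $1$ and $2^{k-1}-1$; we leave its value open.

---

# Appendix

## A Convergence analysis

### A.1 Proof of Theorem 1

The notation introduced here is local to this subsection.

**The problem.** Write $\theta=(u,x_2,\dots,x_{k-1},z)$, with $u\in\mathbb R^{2b}$ and the other coordinates real. Set

$$\kappa_j=4^{k-j},\qquad f_i=e^{-\kappa_2z}u_i,\qquad x_1=\frac1{\sqrt b}\sum_{i=1}^{2b}u_i,\qquad \phi(s)=\frac1{16}\int_0^ste^{-2t}\,dt .$$

Example $i$ has loss $\ell_i=f_i^2$. A batch is a uniform $b$-element subset $S$, with loss $\sum_{i\in S}\ell_i$. The losses are

$$L_1=\tfrac12e^{-2\kappa_2z}\|u\|^2,\qquad L_j=e^{-\kappa_jz}\big(\tfrac12x_j^2-x_{j-1}\big)\quad(2\le j<k),\qquad L_k=\phi(z)-e^{-z}x_{k-1}.$$

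For $j<k$, the set $M_j$ is the subspace $\{u=0,\ x_2=\dots=x_j=0\}$. Since $\phi$ has its unique minimum at $0$, we have $M_k=\{0\}$. On the unit ball, Assumption 1 holds with constants depending only on $k$, because $\|\nabla x_1\|=\sqrt2$ and $\phi(z)\ge e^{-2}z^2/32$ there.

**The potential.** Define the convex $C^1$ function

$$V=z+\frac{\kappa_2}2\|u\|^2+\sum_{j=2}^{k-1}\kappa_{j+1}\Big(\frac{x_j^2}2+\frac{x_j|x_j|}4\Big).$$

It satisfies $z\le V\le\|\theta\|+4^k\|\theta\|^2$ and $V_0=z_0$. It therefore suffices to prove the claimed lower bound for $V_T$.

Consider one step of (4). Write $\Delta$ for increments, and put $v_j=w_je^{-\kappa_jz}\ge0$. We compute $\langle\nabla V,\Delta\theta\rangle$ term by term.

*Terms involving $u$.* These are all functions of $f_1,\dots,f_{2b}$. They contribute nothing, because $\langle\nabla V,\nabla f_i\rangle=\kappa_2f_i-\kappa_2f_i=0$. Each of the $b$ coordinates outside the batch moves by $v_2/\sqrt b$, so $\|\Delta u\|^2\ge v_2^2$.

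*Terms involving $x_j$, for $2\le j<k$.* These give $\Delta x_j=v_{j+1}-v_jx_j$, and they add $\kappa_{j+1}(2v_jx_j^2-v_{j+1}x_j)$ to $\Delta z$. Since $\partial_{x_j}V=\kappa_{j+1}(x_j+|x_j|/2)$, they contribute

$$\kappa_{j+1}\Big[\tfrac12v_{j+1}|x_j|+v_j\big(x_j^2-\tfrac12x_j|x_j|\big)\Big]\ge\tfrac12\big(v_{j+1}|x_j|+v_jx_j^2\big).$$

*The term $\phi(z)$.* It contributes $-v_kze^{-z}/16\ge-v_k\min(V,1)/16$.

The function $V$ is $1$-strongly convex in $u$ and $\frac12$-strongly convex in each $x_j$. Hence

$$\Delta V\ge\frac E4-\frac{v_k\min(V,1)}{16},\qquad E:=v_2^2+\sum_{j=2}^{k-1}\Big(v_{j+1}|x_j|+v_jx_j^2+(\Delta x_j)^2\Big).\tag{5}$$

**No step reduces $V$ by more than half.** We have $v_2\le\sqrt E$, and for $2\le j<k$,

$$v_{j+1}\le|\Delta x_j|+v_j|x_j|\le\sqrt E\,(1+\sqrt{v_j}).$$

If $E\ge1/4$, induction on $j$ gives $v_j\le4E$, and so $\Delta V\ge0$. If $E<1/4$, it gives $v_j\le1$, and so $\Delta V\ge-V/16$ when $V>0$. Thus $V_{t+1}\ge V_t/2>0$ for all $t$.

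**The final window.** Put $\varepsilon=V_T$. We may assume $\varepsilon<\min(z_0/4,1/25)$, since otherwise we are done.

Let $t_0<T$ be the last time at which $V_{t_0}>4\varepsilon$. Then $V_{t_0+1}\ge2\varepsilon$. Let $W_j$ and $\mathcal E$ be the sums of $v_j$ and $E$ over the steps $t_0<t<T$. Summing (5) gives $-\varepsilon\ge\mathcal E/4-\varepsilon W_k/4$, that is,

$$R:=\mathcal E+4\varepsilon\le\varepsilon W_k.\tag{6}$$

**From one level to the next.** Fix $2\le j<k$. Let $\chi$ be $x_j$ clipped to $[-2\sqrt R,2\sqrt R]$. We claim that every step satisfies

$$v_{j+1}\le\Delta\chi+2v_j|x_j|+E/\sqrt R.\tag{7}$$

Clipping is monotone and $1$-Lipschitz, and $\Delta x_j\ge-v_j|x_j|$. So $\Delta\chi+v_j|x_j|\ge0$ always holds. There are three cases.

- If $|x_j|\ge\sqrt R$, then $v_{j+1}\le E/\sqrt R$.
- If $|\Delta x_j|\ge\sqrt R$, then $v_{j+1}\le|\Delta x_j|+v_j|x_j|\le E/\sqrt R+v_j|x_j|$.
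- Otherwise no clipping occurs, and $v_{j+1}=\Delta\chi+v_jx_j$.

This proves (7). Summing over the window and applying Cauchy–Schwarz,

$$W_{j+1}\le4\sqrt R+2\sqrt{W_j\mathcal E}+\mathcal E/\sqrt R\le5\sqrt R+2\sqrt{W_jR}.$$

Put $a_j=W_j/R$. Since $R\ge4\varepsilon$ and $\varepsilon\le1/25$, we get

$$a_{j+1}\le\frac1{2\varepsilon}+2\sqrt{a_j}.$$

Therefore $a_{j+1}\ge1/\varepsilon$ implies $a_j\ge a_{j+1}^2/16\ge1/\varepsilon$. By (6), $a_k\ge1/\varepsilon$. Downward induction then gives $a_2\ge16(16\varepsilon)^{-2^{k-2}}$.

Finally, Cauchy–Schwarz gives $W_2^2\le T\mathcal E\le TR$. Hence

$$T\ge Ra_2^2\ge64\,(16\varepsilon)^{-(2^{k-1}-1)},$$

which is the required bound on $V_T$.

**Arbitrary signs when $k=2$.** Here $V=z+\|u\|^2/2$. Replace $L_2$ by $\phi(V)-e^{-z}x_1$. Its restriction to $M_1$ is unchanged, and Assumption 1 still holds with absolute constants.

Suppose $V>0$. Put $s=1+\|u\|^2=\|\nabla V\|^2$ and $v=w_2se^{-V}\in\mathbb R$. By the same orthogonality as before,

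$$\langle\nabla V,\Delta\theta\rangle=-w_2\phi'(V)s=-vVe^{-V}/16 .$$

We have $e^{-z}=e^{-V}e^{\|u\|^2/2}\ge e^{-V}s/2$ and $\phi'(V)\|u\|\le e^{-V}s/32$. The coordinates outside the batch therefore give

$$\|\Delta u\|\ge|w_2|\big(e^{-z}-\phi'(V)\|u\|\big)\ge|v|/4 .$$

It follows that

$$\Delta V\ge\frac{v^2}{32}-\frac{vVe^{-V}}{16}\ge-\frac{V^2e^{-2V}}{32}\ge-\frac{V^2}{1+V}.$$

So $V_{t+1}>0$ and $1/V_{t+1}\le1/V_t+1$. This gives $V_T\ge1/(T+1/z_0)$. ∎

### A.2 Local geometry

From now on, $C$ and $O(\cdot)$ denote constants depending only on $k,\mu,\Lambda,r$. "Small" means below a positive constant of this kind.

If Assumption 1 holds at $\theta^*$, then the first $j$ levels satisfy it with radius $r/2$ at every point of $M_j$ within $r/2$ of $\theta^*$. We use this to recenter recursive calls. It shrinks the radius only a bounded number of times per level.

Let $F_j=L_j\circ\Pi_{j-1}$, where $\Pi_0$ is the identity. Near $\theta^*$, this function is $C^3$ with bounded derivatives, and $\|\nabla^2F_j\|\le\Lambda^3+\Lambda^2\le1/\eta$.

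**Lemma 1.** *The following hold in a small neighborhood of $\theta^*$.*

*(a) For $y\in M_j$, we have $\Pi_j(y+v)=y+P_j(y)v+O(\|v\|^2)$. Consequently $\nabla F_j=G_j$ on $M_{j-1}$, and*

$$\Pi_j\Pi_{j-1}\theta=\Pi_j\theta+O(d_j(\theta)^2).$$

*(b) Let $x\in M_{j-1}$, and set $y=\Pi_jx$, $e=x-y$, $Q=P_{j-1}(y)-P_j(y)$ and $A=\nabla^2F_j(y)$. Then*

$$\mu Q\preceq A\preceq Q/\eta,\qquad e=Qe+O(\|e\|^2),\qquad G_j(x)=Ae+O(\|e\|^2).$$

*(c) If in addition $0<h\le\eta$ and $x'=x-hG_j(x)+O(h\|e\|^2+\zeta)$, then*

$$d_j(x')\le(1-h\mu/8)\|e\|+C\zeta,\qquad\|\Pi_jx'-y\|\le C(h\|e\|^2+\zeta).$$

*Proof.* (a) The map $\Pi_j$ fixes $M_j$ and is constant along normals, so $D\Pi_j(y)=P_j(y)$. Taylor's formula and the chain rule give the first two claims. For the last, take $y=\Pi_j\theta$ and $v=\theta-y$, expand twice, and use $P_j(y)P_{j-1}(y)v=P_j(y)v=0$.

(b) Every point of $M_j$ minimizes $F_j$. Hence $\nabla F_j$ vanishes on $M_j$, and $A$ is positive semidefinite and annihilates $T_yM_j$. The function $F_j$ is constant along the normals to $M_{j-1}$ at $y$, so $A$ annihilates those too. Thus $A=QAQ$.

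For $v$ in the range of $Q$, part (a) gives $d_j(\Pi_{j-1}(y+tv))=|t|\|v\|+O(t^2)$. Quadratic growth then yields $\langle v,Av\rangle\ge\mu\|v\|^2$.

Next, $P_j(y)e=0$, and $x=\Pi_{j-1}(y+e)$ gives $e=P_{j-1}(y)e+O(\|e\|^2)$. This proves the second claim. The third is Taylor's formula for $\nabla F_j$.

(c) By (b), $x'=y+(I-hA)e+O(h\|e\|^2+\zeta)$. The vector $(I-hA)e$ is normal to $M_j$ at $y$, and $\Pi_j$ is Lipschitz. This gives the second bound. The first follows, for small $e$, from

$$\|(I-hA)e\|^2\le\|e\|^2-h\langle e,Ae\rangle\le(1-h\mu/2)\|e\|^2.\qquad∎$$

### A.3 Proof of Theorem 2(a) and (b)

Put $\omega(d)=d^2\log(1/d)$. We prove the following property of $\mathrm{Heal}_j$ and $\mathrm{Mix}_j$ by induction on $j$.

> **Property $H_j$.** Suppose that the first $j$ levels are regular at a point $\theta^*\in M_j$, that $\|\theta-\theta^*\|\le d$, and that $d,\delta>0$ are small. Except with probability $C(\omega(d)+\delta)$, the output $\hat\theta$ on input $(\theta,\delta)$ satisfies
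> $$d_j(\hat\theta)\le\delta,\qquad\|\hat\theta-\Pi_j\theta\|\le C(\omega(d)+\delta).$$

Every call uses fresh batches, so the property can be applied conditionally on the past.

**Lemma 2 (SGD).** *$\mathrm{Heal}_1=\mathrm{Mix}_1$ has property $H_1$, with failure probability at most $d^2$.*

*Proof.* Let $\theta_t$ be the iterates, $y_t=\Pi_1\theta_t$ and $e_t=d_1(\theta_t)$. By interpolation, $\nabla\ell(\cdot;\xi)$ vanishes on $M_1$. So $H=\nabla^2\ell(y_t;\xi_t)$ is positive semidefinite and annihilates $T_{y_t}M_1$. Its conditional mean is the matrix $A$ of Lemma 1(b).

While $\theta_t$ stays in a fixed small ball $\mathcal B'$ around $\theta^*$, we have

$$\theta_{t+1}=y_t+(I-\eta H)(\theta_t-y_t)+O(e_t^2).$$

Arguing as in Lemma 1(c), with $q^2=1-\eta\mu/2$, we obtain

$$e_{t+1}\le e_t(1+Ce_t),\qquad\|y_{t+1}-y_t\|\le Ce_t^2,\qquad\mathbb E[e_{t+1}^2\mid\theta_t]\le q^2e_t^2.$$

The process $q^{-2t}e_t^2$, stopped on leaving $\mathcal B'$, is a nonnegative supermartingale whose initial value is at most $d^2$. By Ville's maximal inequality, it stays below $1$ with probability at least $1-d^2$. We work on this event.

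Suppose that $\theta_s\in\mathcal B'$ and $e_s\le2d$ for all $s<t$. Then

$$\sum_{s<t}e_s\le\sum_{s\ge0}\min(2d,q^s)\le Cd\log(1/d).$$

Consequently $e_t\le d\exp(Cd\log(1/d))\le2d$ and $\|y_t-y_0\|\le C\omega(d)$. In particular, $\theta_t\in\mathcal B'$. By induction these bounds hold for all $t$. At the last step, $e_n\le q^n\le\delta$. ∎

**Lemma 3 (One round).** *Suppose that the subroutine has property $H_{j-1}$. Let the first $j-1$ levels be regular at $x\in M_{j-1}$, and let the first two derivatives of $L_j$ be bounded by $\Lambda$ on the corresponding ball. Put $G=G_j(x)$.*

*Consider a round that starts within $\tau^2$ of $x$ and uses a step size $\gamma\le\eta$ in line 3, where $\tau$ and $\gamma\|G\|$ are small. After lines 2 and 4 respectively, the iterate is within $\tau^2$ of a point of $M_{j-1}$ of the form*

$$x-\tau G+O(\omega(\tau))\qquad\text{and}\qquad x-\gamma G+O\big(\gamma^2\|G\|^2+\sqrt\tau\log(1/\tau)\big).$$

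*In each case, the failure probability is bounded by the same $O(\cdot)$ term.*

*Proof.* Put $a=\nabla L_j(x)$ and $\zeta=\sqrt\tau\log(1/\tau)$. Line 1 gives $\theta'=x-\tau a+O(\tau^2)$. Property $H_{j-1}$ with $d=O(\tau)$, together with Lemma 1(a), proves the first claim. It also shows that

$$m=a-G+\nu,\qquad\|\nu\|=O(\tau\log(1/\tau)).$$

Since $G\perp a-G$, we have $\|m\|^2-\langle a,m\rangle=\langle\nu,m-G\rangle$. Using $\|m\|/(\|m\|^2+\tau)\le1/(2\sqrt\tau)$, we get

$$\|\pi_\tau(a;m)-(a-m)\|=\frac{\|m\|\,|\tau+\langle\nu,m-G\rangle|}{\|m\|^2+\tau}\le\|\nu\|+\frac{\tau+\Lambda\|\nu\|}{2\sqrt\tau}=O(\zeta).$$

The gradient used in line 3 is $a+O(\tau)$, and $\pi_\tau(\cdot;m)$ is linear with norm at most one. So line 3 produces the point $x-\gamma G+O(\zeta)$.

Since $G$ is tangent, Lemma 1(a) places this point within $D=O(\gamma^2\|G\|^2+\zeta)$ of $M_{j-1}$. Apply $H_{j-1}$ centered at its projection, and use $\omega(D)\le D$. ∎

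**The inductive step.** We treat both methods at once, by setting

$$(h,\zeta)=\big(\eta,\ \sqrt\tau\log(1/\tau)\big)\ \text{ for Heal},\qquad(h,\zeta)=\big(\tau,\ \omega(\tau)\big)\ \text{ for Mix}.$$

Both run $n=n(h,\delta)$ rounds. By the choices of $\tau$, both satisfy $hn=O(\log(1/\delta))$ and $n\zeta=o(\delta)$ as $\delta\to0$.

Let $x_s$ be the projection onto $M_{j-1}$ of the iterate after $s$ rounds, and let $e_s=d_j(x_s)$. Apply $H_{j-1}$ to the initial call, and then Lemma 1(a). Except with probability $C(\omega(d)+\tau^2)$,

$$\Pi_jx_0=\Pi_j\theta+O(\omega(d)+\tau^2),\qquad e_0=O(d+\tau^2).$$

By Lemma 1(b), $\|G_j(x_s)\|=O(e_s)$. Lemma 3 therefore gives

$$x_{s+1}=x_s-hG_j(x_s)+O(he_s^2+\zeta),$$

except with conditional probability $O(he_s^2+\zeta)$. As long as no failure occurs, Lemma 1(c) yields

$$e_s\le(1-h\mu/8)^se_0+Cn\zeta .$$

Hence

$$\sum_s(he_s^2+\zeta)\le C\big(e_0^2+hn(n\zeta)^2+n\zeta\big)\le C(d^2+\delta).$$

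Up to a constant, this sum bounds both the total motion of $\Pi_jx_s$ and the total failure probability. In particular, every $x_s$ stays within $O(d+\delta)$ of $\theta^*$, so by induction on $s$ the lemmas apply in every round. At the end,

$$d_j(\hat\theta)\le\tau^2+e_n\le\tau^2+\delta e_0+o(\delta)\le\delta .$$

This proves $H_j$. Property $H_k$ with $\delta=\epsilon$ gives the accuracy and probability claims of Theorem 2(a) and (b).

**Counting gradients.** For Heal, the cost satisfies $T_1(\delta)=O(\log(1/\delta))$ and

$$T_j(\delta)\le C\log(1/\delta)\,T_{j-1}(\delta^6).$$

So $T_k(\epsilon)=O(\log^k(1/\epsilon))$.

For Mix, $T_j(\delta)\le\tilde O(1/\delta)\,T_{j-1}(\delta^2/\log^6(1/\delta))$. Its exponents satisfy $p_1=0$ and $p_j=1+2p_{j-1}$. So $p_k=2^{k-1}-1$. ∎

### A.4 Proof of Theorem 2(c)

We replace the loop of Heal by Newton steps. Their linear systems are solved by finite differences, mostly at low precision.

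Let $N=\log(1/\epsilon)$ be large. We construct routines $\mathrm{Fast}_j(\theta,d,\delta)$ for inputs such that the first $j$ levels are regular at $\Pi_j\theta$ and

$$d_j(\theta)\le d\le1/N,\qquad\delta\le d,\qquad\log(1/\delta)=O(N).$$

They have the following three properties.

1. They use $O(\log(1/\delta)\log^{j-1}N)$ gradients.
2. Until one of their SGD calls fails in the sense of Lemma 2, each such call has distance parameter at most $1/N$.
3. If no such call fails, then $d_j(\hat\theta)\le\delta$ and $\hat\theta=\Pi_j\theta+O(d^{3/2}+\delta)$.

For $j=1$, take $\mathrm{Heal}_1(\theta,\delta)$. For $j\ge2$, we first build a *Newton step* that maps $\theta$ to $\Pi_j\theta+O(d^{3/2})$. We assume throughout that the SGD calls succeed.

**Base point.** Let $\theta^0=\mathrm{Fast}_{j-1}(\theta,d,d^{12})$ and $x=\Pi_{j-1}\theta^0$. Define $y,e,Q,A$ from $x$ as in Lemma 1(b). By property 3 and Lemma 1(a),

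$$y=\Pi_j\theta+O(d^{3/2}),\qquad\|e\|=O(d).$$

It remains to compute $e$ with error $O(d^{3/2})$.

**Gradients and Hessian products.** Fix a precision $\sigma\in[d,1/N]$ and put $\tau=\sigma^6$. If $\vartheta$ is within $\tau^2$ of $x'\in M_{j-1}$, then property 3 and Lemma 1(a) give

$$\hat G(\vartheta):=\frac{\vartheta-\mathrm{Fast}_{j-1}\big(\vartheta-\tau\nabla L_j(\vartheta),\,2\Lambda\tau,\,\tau^2\big)}{\tau}=G_j(x')+O(\sigma^3).$$

For a unit vector $w$, take $\vartheta=\mathrm{Fast}_{j-1}(\theta^0+\sigma^2w,2\sigma^2,\sigma^{12})$. Its projection onto $M_{j-1}$ is $x+\sigma^2P_{j-1}(x)w+O(\sigma^3)$. Therefore

$$\frac{\hat G(\vartheta)-\hat G(\theta^0)}{\sigma^2}=\nabla^2F_j(x)P_{j-1}(x)w+O(\sigma)=Aw+O(\sigma).$$

The last equality uses $\|x-y\|=O(\sigma)$ and $AP_{j-1}(y)=A$.

By rescaling and composing, we can multiply any vector $w$ by $A$, or by $B=A^2$, with error $O(\sigma\|w\|)$. This costs $O(\log(1/\sigma)\log^{j-2}N)$ gradients. Write $\hat B_\sigma$ for the approximate product with $B$.

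**The linear system.** We solve $Bv=Ae$ and then multiply by $A$. The final product removes any error in the kernel of $A$.

Put $\alpha=\eta^2\mu^2/2$ and $q=1-\alpha$. Let $n$ be the least integer with $q^n\le\sqrt d$, so that $n=O(\log(1/d))=O(N)$. For $t\ge1$, let $t^-$ be $t$ minus the largest power of two dividing $t$.

Start from $v_0=0$ and $\hat R_0=\hat G(\theta^0)$, computed with $\sigma=d$. Then $\hat R_0=Ae+O(d^2)$. For $1\le t\le n$, set

$$v_t=v_{t-1}+\eta^2\hat R_{t-1},\qquad\hat R_t=\hat R_{t^-}-\hat B_{\sigma_t}(v_t-v_{t^-}),\qquad\sigma_t=\max\big(d,\ q^{2(t-t^-)}/N\big).$$

The true residual $R_t=Ae-Bv_t$ lies in the range of $Q$. Let $D=\max(d,\|Ae\|)=O(d)$. We claim that

$$\|R_t\|\le Dq^t,\qquad\|\hat R_t-R_t\|\le\alpha Dq^t\qquad(0\le t\le n).\tag{8}$$

This holds for $t=0$. Assume that it holds before time $t$. The first bound follows from $2\alpha Q\preceq\eta^2B\preceq Q$ and the identity

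$$R_t=(I-\eta^2B)R_{t-1}-\eta^2B(\hat R_{t-1}-R_{t-1}).$$

For the second bound, unroll the recursion. The difference $\hat R_t-R_t$ consists of the initial error $O(Dd)$ and the product errors at the positive indices $s=t,t^-,(t^-)^-,\dots$. There are $O(\log N)$ such indices.

Each of them satisfies $t<s^-+2(s-s^-)$. By the inductive hypothesis, it also satisfies $\|v_s-v_{s^-}\|=O(Dq^{s^-})$. Its error is thus

$$O(\sigma_sDq^{s^-})=O\big(D(d+q^t/N)\big).$$

Since $d\le\sqrt{d/N}\le q^{t-1}/\sqrt N$, the total error is $O(Dq^t\log N/\sqrt N)$. For large $N$, this proves (8).

By (8), we have $\|v_n\|=O(d)$ and

$$Qe-Av_n=A^+R_n=O(d^{3/2}),$$

where $A^+$ is the pseudoinverse. Compute $Av_n$ at precision $d$ and subtract it from $\theta^0$. By Lemma 1(b), the result is $y+O(d^{3/2})$. This completes the Newton step.

**Cost of a Newton step.** Since $\sum_{t\le n}(t-t^-)\le n(1+\log_2n)$, we have

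$$\sum_{t\le n}\log(1/\sigma_t)=O(n\log N).$$

One Newton step therefore costs $O(\log(1/d)\log^{j-1}N)$ gradients.

**The routine.** $\mathrm{Fast}_j$ applies Newton steps with the successive parameters $d^{(i)}=d^{(4/3)^i}$, and stops once $d^{(i)}\le\delta$. This is valid because $Cd^{3/2}\le d^{4/3}$ for $d\le1/N$ and large $N$.

The costs form a geometric series, which gives property 1. All distance parameters passed to $\mathrm{Fast}_{j-1}$ are at most $1/N$, which gives property 2. The projection onto $M_j$ moves by $\sum_iO((d^{(i)})^{3/2})=O(d^{3/2})$ in total, which gives property 3. Tolerances passed down are at least $\delta^{12}$, so their logarithms remain $O(N)$.

**Conclusion.** Run $\mathrm{Heal}_k(\theta_0,1/N)$. This costs $O(\log^kN)$ gradients and fails with probability at most $\beta/2$ when $c$ is small. Then apply $\mathrm{Fast}_k(\cdot,1/N,\epsilon)$, which costs $O(N\log^{k-1}N)$ gradients.

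The second stage makes $O(N\log^{k-1}N)$ SGD calls. By Lemma 2, each is the first to fail with probability at most $N^{-2}$. For large $N$, the sum of these probabilities is at most $\beta/2$. ∎

### A.5 Proof of Theorem 3

Put $\zeta=\sqrt\tau\log(1/\tau)$. Since $\tau=\epsilon^5$, we have $n\zeta\to0$ as $\epsilon\to0$, for fixed $C'$.

Take $c$ small. By $H_{k-1}$, the initial call succeeds with probability at least $1-\beta/2$, and then $L_k(x_0)\le\inf_{M_{k-1}}L_k+2\Delta$.

Write $G_s=G_k(x_s)$. Since $\|G_s\|\le\Lambda$, Lemma 3 applies in every round when $\gamma$ is small. A successful round gives

$$L_k(x_{s+1})\le L_k(x_s)-\gamma\|G_s\|^2+C(\gamma^2\|G_s\|^2+\zeta)\le L_k(x_s)-\frac\gamma2\|G_s\|^2+C\zeta .$$

Telescope over the successful rounds, and bound the term of the first failed round, if there is one, by $\gamma\Lambda^2$. For $n\zeta\le1$, we obtain

$$\gamma\sum_s\|G_s\|^2\le C\Delta,\tag{9}$$

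where the sum runs up to and including the first failure.

The probability that some round fails equals the expected sum of the conditional failure probabilities over this same range. By Lemma 3 and (9), it is at most $C(\gamma\Delta+n\zeta)$.

Choose $\gamma$ so that $C\gamma\Delta\le\beta/4$, then set $C'=C\Delta/\gamma$, and finally take $c$ small enough that $Cn\zeta\le\beta/4$. With probability at least $1-\beta$, no failure occurs, and (9) gives $\frac1n\sum_{s<n}\|G_s\|^2\le\epsilon^2$. Each round costs $O(\log^{k-1}(1/\epsilon))$ gradients. ∎
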